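\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hR}{\hat R}

\begin{document}

\title{Sharp consistency threshold of $k$NN mean shift:\\ stalling on the gradient line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean shift clusters data by repeatedly moving a point to the average of the samples around it. In its $k$-nearest neighbor ($k$NN) form, the average is taken over the $k$ closest of $N$ samples, so that the window adapts to the local density. We determine how large $k$ must be for this iteration to reach the correct mode. For i.i.d.\ samples from a Morse density $p$ on $\R^d$ and $k=o(N)$, the iteration is consistent if and only if $k\gg N^{2/(d+2)}(\log N)^{d/(d+2)}$. At the critical order, it follows the gradient line of $p$ and stops where $\|\nabla p\|^2p^{-2-2/d}$ first falls below an explicit level. This level is $d$ times lower than the one at which spurious fixed points appear, so for $d\ge2$ the path crosses a region that contains many of them. The same analysis applies to mean shift over balls of a fixed radius $h\to0$, which is consistent if and only if $Nh^{d+2}/\log N\to\infty$. For $C^3$ densities and a larger $k$, we also show that the $k$NN iterates estimate an arc of the gradient line at the rate $N^{-2/(d+5)}$ up to a log factor, and that this exponent is minimax optimal for $d\ge2$.
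\end{abstract}

\section{Introduction}

Mean shift is a standard tool for clustering, mode seeking and image segmentation \cite{FH,Cheng95,CM}. Its target is the modal clustering of the data density $p$, in which a point belongs to the mode that it reaches by gradient ascent \cite{Chacon}. Given i.i.d.\ samples $X_1,\dots,X_N$ in $\R^d$, the algorithm imitates this ascent by replacing the current point with a local average of the samples.

A window of fixed radius holds many samples in dense regions and few in sparse ones. Fukunaga and Hostetler \cite{FH} already considered the alternative of fixing the number of samples in the window. Let $\mathcal N_k(x)$ be the set of the $k$ samples closest to $x$, with ties broken lexicographically. The \emph{$k$NN mean shift} started at $x_0$ is
\begin{equation}\label{eq:T}
x_{t+1}=T(x_t),\qquad T(x):=\frac1k\sum_{X\in\mathcal N_k(x)}X .
\end{equation}
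After finitely many steps it arrives at a fixed point $x_\infty$ of $T$. It is \emph{consistent} at $x_0$ if $x_\infty$ converges in probability to the endpoint $m(x_0)$ of the gradient line of $p$ from $x_0$.

The consistency theory of mean shift \cite{AMP,AQ} gives sufficient conditions for smooth kernels with a deterministic bandwidth. It does not cover \eqref{eq:T}, where the bandwidth is random and $T$ is piecewise constant. To our knowledge, neither a sufficient nor a necessary condition on $k$ has been established.

In this work, we give a condition that is both, and describe how the algorithm fails at the threshold. Let $\alpha_d$ be the volume of the unit ball and let $k=o(N)$. Our results are the following.
\begin{itemize}
\item $k$NN mean shift is consistent if and only if $k\gg N^{2/(d+2)}(\log N)^{d/(d+2)}$ (Theorem \ref{thm:iff}).
\item If $k=(1+o(1))(\alpha_dN)^{2/(d+2)}(\kappa\log N)^{d/(d+2)}$, the iterates follow the gradient line and stop where
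\[
\|\nabla p\|^2\,p^{-2-2/d}\quad\text{first falls below}\quad 2/\kappa
\]
(Theorem \ref{thm:stall}). Spurious fixed points already exist below the level $2d/\kappa$ (Proposition \ref{prop:fixed}).
\item Both theorems extend to a window of fixed radius $h$, for which the condition is $Nh^{d+2}\gg\log N$ (Theorem \ref{thm:radius}).
\item For $C^3$ densities and a suitable $k$, the iterates estimate an arc of the gradient line with error $O((\log N/N)^{2/(d+5)})$. For $d\ge2$, no estimator improves the exponent (Theorem \ref{thm:rate}).
\end{itemize}

Sufficiency of the condition on $k$ follows from a uniform deviation bound. The main work is in the converse and the constant $2/\kappa$. The path is determined by the same samples that create the spurious fixed points, so one has to show that it neither seeks them out nor avoids them.

\textbf{Notation.}
$B(x,s)$ is the closed Euclidean ball, $|A|$ is the volume of a set $A$, and $P$ is the distribution with density $p$. For a measure $\mu$ we write $\mu f=\int f\,d\mu$. Limits are taken as $N\to\infty$, and $a\gg b$ means $a/b\to\infty$. We always assume $1\le k=o(N)$. The constants $c,C>0$ do not depend on $N$ and may change between lines. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one.

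\subsection{Related works}

\paragraph{Mean shift on a fixed sample.}
The ascent property of mean shift and the convergence of its iterates on a given dataset were studied in \cite{Cheng95,CM,HFS}. The $k$NN version is a gradient descent on the squared distance to the empirical measure \cite{CCM}, a fact that we use throughout. It was developed as a clustering method in \cite{Duong}, where $k$ is chosen to balance the errors of a gradient estimator; see also \cite{Beck}. These works do not identify the limit of $x_\infty$ as $N$ grows.

\paragraph{Consistency of hill-climbing methods.}
The closest earlier results are \cite{AMP,AQ}. Arias-Castro, Mason and Pelletier \cite{AMP} proved that gradient ascent on a smooth kernel estimate recovers the gradient lines when $Nh^{d+6}\gg\log N$. Arias-Castro and Qiao \cite{AQ} proved consistency for a range of hill-climbing algorithms, including kernel mean shift. Both analyses use the second derivatives of a smoothed density. Related guarantees concern the risk of mode clustering \cite{ACSW}, Quick Shift \cite{Jiang}, and the modes of the $k$NN density estimate \cite{DK}. Spurious modes of one-dimensional estimates with compactly supported kernels were studied in \cite{HMZ}. As Proposition \ref{prop:fixed} shows, for $d\ge2$ the presence of such modes does not by itself stop the iteration.

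\paragraph{$k$NN bandwidths and integral curves.}
In Theorem \ref{thm:rate} we obtain a sum of independent terms by replacing the $k$NN radius with a deterministic bandwidth, as is done for graph Laplacians in \cite{CW,CTW}. That theorem also uses the fact that integration along a curve averages the noise of an estimated vector field. This was shown for kernel regression in \cite{KSC} and used for filament estimation in \cite{QP}.

\subsection{Preliminaries}

\paragraph{Gradient lines.}

\begin{assumption}[Morse density]\label{as:p}
The density $p$ is $C^2$ on $\R^d$ and tends to zero at infinity. Its critical points in $\{p>0\}$ are nondegenerate.
\end{assumption}

This assumption is in force except in Section \ref{sec:rate}. Let $\Omega:=\{p>0,\ \nabla p\ne0\}$, and let $u:=\nabla p/\|\nabla p\|$ on $\Omega$. The gradient line from $x_0\in\Omega$ is the maximal solution $\gamma:[0,s_\infty)\to\Omega$ of $\gamma'=u(\gamma)$, $\gamma(0)=x_0$. It converges to a critical point $m(x_0)$. By the stable manifold theorem, $m(x_0)$ is a local maximum for $P$-almost every $x_0$.

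\paragraph{The descent property.}
Define
\[
D(x):=\frac1k\sum_{X\in\mathcal N_k(x)}\|x-X\|^2 .
\]
For fixed $x$, consider the quadratic function
\[
y\mapsto\frac1k\sum_{X\in\mathcal N_k(x)}\|y-X\|^2=D(x)+\|y-T(x)\|^2-\|x-T(x)\|^2 .
\]
It is at least $D(y)$ everywhere. It equals $D(y)$ near $x$ unless $x$ lies on the bisector of two samples. Hence $D$, which is locally Lipschitz, satisfies
\begin{equation}\label{eq:descent}
D(T(x))\le D(x)-\|T(x)-x\|^2\quad\text{for all }x,\qquad \nabla D(x)=-2(T(x)-x)\quad\text{for a.e.\ }x .
\end{equation}
Since $T$ has a finite range, every orbit reaches a fixed point in finitely many steps.

\paragraph{Poisson samples.}
The theorems are stated for $N$ i.i.d.\ samples. In Sections \ref{sec:local} and \ref{sec:overview}, the sample is instead a Poisson process of intensity $Np$, so that disjoint regions are independent. If it has fewer than $k$ points, we let $T$ be the identity and the $k$NN distance be infinite. Lemma \ref{lem:transfer} transfers the conclusions to the i.i.d.\ model.

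\section{Local analysis of the $k$NN shift}\label{sec:local}

This section estimates the probability that noise cancels the drift of $T$ within one window. We give an upper bound, and then construct a trap that has nearly the same probability on the exponential scale. The proofs are in Appendix \ref{app:local}.

\subsection{The empirical shift and its population counterpart}

Let $\hR(x)$ be the distance from $x$ to its $k$th nearest sample, and define
\[
r:=\Big(\frac{k}{\alpha_dN}\Big)^{1/d},\qquad \theta^2:=kr^2=\alpha_dNr^{d+2},\qquad \rho:=p^{-1/d}.
\]
Then $r\to0$, and $\hR(x)\approx r\rho(x)$ for large $k$. We work with the rescaled shift $V$ and three population quantities,
\begin{equation}\label{eq:bS}
V(x):=\frac{T(x)-x}{r^2},\qquad b:=\frac{\rho^{d+2}\nabla p}{d+2},\qquad \sigma^2:=\frac{\rho^{d+2}p}{d+2},\qquad S:=\frac{\rho^{d+2}\|\nabla p\|^2}{p}.
\end{equation}
Informally, $V(x)$ is $b(x)$ plus noise of covariance $\theta^{-2}\sigma^2(x)I$. Thus $\theta$ is the overall signal-to-noise ratio, and $S=(d+2)\|b\|^2/\sigma^2=\|\nabla p\|^2p^{-2-2/d}$ describes its dependence on the location.

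\begin{definition}
A point $x$ with $p(x)>0$ is \emph{admissible} if $\hR(x)\le2r\rho(x)$. It is \emph{$a$-regular} if it is admissible and $\|V(x)-b(x)\|\le a\|b(x)\|$. We write $G(z;a,L)$ for the event that every point of $B(z,Lr)$ is $a$-regular.
\end{definition}

The samples in $B(x,2r\rho(x))$ determine whether $x$ is admissible, and if it is, they determine $T(x)$.

\subsection{Concentration of $V$ at $b$}

\begin{proposition}\label{prop:ld}
Suppose $\theta\to\infty$. Let $K\subset\{p>0\}$ be compact and $L>0$. Uniformly for $z\in K$ and for $a$ in a compact subset of $(0,\infty)$,
\[
\PP\big(\text{some }x\in B(z,Lr)\text{ is not admissible or has }\|V(x)-b(x)\|>a\big)\le\exp\Big(-(1-o(1))\frac{a^2\theta^2}{2\sigma^2(z)}\Big).
\]
Consequently, if $K\subset\Omega$, then for fixed $a>0$ and uniformly for $z\in K$,
\begin{equation}\label{eq:ld}
\PP\big(G(z;a,L)^c\big)\le\exp\Big(-(1-o(1))\frac{a^2\theta^2S(z)}{2(d+2)}\Big).
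\end{equation}
\end{proposition}

\subsection{Construction of traps}

A matching lower bound for a zero of $V$ would not be enough, because the path could pass beside the zero. We need configurations that capture a whole ball of incoming points. As is usual for large deviation lower bounds, we find them by tilting the intensity.

Let $\chi$ be a measurable function with $|\chi|\le4$ that vanishes outside $B(0,2)$. For a center $z$ and an amplitude $\lambda\ge0$, set
\[
\psi(y):=\lambda\,\chi\Big(\frac{y-z}{r\rho(z)}\Big),\qquad M_\chi(\xi):=\frac1{\alpha_d}\int_{B(\xi,1)}(w-\xi)\chi(w)\,dw .
\]
Let $\QQ$ be the law of the Poisson process with intensity $N(1+\psi)p$.

\begin{lemma}[Shift under a tilt]\label{lem:tilt}
Suppose $k\to\infty$ and $\lambda_N\to0$, and let $K\subset\{p>0\}$ be compact. For every $\eta\in(0,1)$ there is $C_\eta$, independent of the sequence $\lambda_N$, such that the following holds for large $N$, all $z\in K$, all $\chi$ and all $\lambda\le\lambda_N$. With $\QQ$-probability at least $1-\eta$, every $x=z+r\rho(z)\xi$ with $\|\xi\|\le5$ is admissible and satisfies
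\[
\Big\|V(x)-b(z)-\frac\lambda r\,p(z)\rho(z)^{d+1}M_\chi(\xi)\Big\|\le\eta\Big(1+\frac\lambda r\Big)+\frac{C_\eta}\theta .
\]
\end{lemma}

The tilt that we need subtracts $\beta$ times the slope of $p$ inside a single window, with $\beta$ slightly above one. This creates an attracting point just upstream of the center of the window.

\begin{proposition}[Traps]\label{prop:trap}
There is $\beta_0(d)>1$ such that every $\beta\in(1,\beta_0)$ admits $\epsilon_0\in(0,0.1]$ with the following property. Suppose $\theta\to\infty$ and let $K\subset\Omega$ be compact. For large $N$ and every $z\in K$, there are a Poisson law $\QQ_z$ and an event $H_z$ such that:

(i) The intensity of $\QQ_z$ equals $Np$ outside $B(z,r\rho(z))$. The event $H_z$ is determined by the samples in $B(z,8r\rho(z))$, and $\sup_{z\in K}\QQ_z(H_z^c)\to0$.

(ii) On $H_z$, $\ d\QQ_z/d\PP\le\exp\big(\beta^3\theta^2S(z)/(2(d+2))\big)$.

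(iii) On $H_z$, every orbit of $T$ that starts in the entrance ball
\[
E_z:=B\big(z-4r\rho(z)u(z),\ \epsilon_0r\rho(z)\big)
\]
stays in $B(z,5r\rho(z))$ forever.
\end{proposition}

\section{Consistency of $k$NN mean shift}\label{sec:main}

The proofs for this section are in Appendix \ref{app:main}.

\subsection{The threshold}

Note that $\theta^2/\log N\to\infty$ is equivalent to $k\gg N^{2/(d+2)}(\log N)^{d/(d+2)}$.

\begin{theorem}[Consistency threshold]\label{thm:iff}
Under Assumption \ref{as:p}, let $k=o(N)$ and $x_0\in\Omega$.

(i) If $\theta^2/\log N\to\infty$ and $m(x_0)$ is a local maximum, then $x_\infty\to m(x_0)$ in probability.

(ii) If $\theta^2/\log N$ does not tend to infinity, then $x_\infty$ does not converge to $m(x_0)$ in probability.
\end{theorem}

Part (ii) holds for every density and every starting point in $\Omega$, not only in the worst case.

\begin{remark}[Starting from the data]
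The proofs are unchanged if $x_0$ is appended to the sample. One more point changes each empirical sum in Appendix \ref{app:local} by $O(1)$ and does not affect independence. The proof of (ii) also gives a failure probability bounded away from zero along a subsequence that does not depend on $x_0$. Now condition on $X_1=x_0$ and use dominated convergence in (i) and Fatou's lemma in (ii). It follows that the expected fraction of samples $X_i$ whose orbit ends within $\delta$ of $m(X_i)$ tends to one for every $\delta>0$ if and only if $\theta^2/\log N\to\infty$.
\end{remark}

\subsection{The stalling point at the critical order}

For $\kappa\in[0,\infty)$ define
\[
s_-:=\inf\{s:\kappa S(\gamma(s))\le2\},\qquad s_+:=\inf\{s:\kappa S(\gamma(s))<2\}.
\]
Since $S$ vanishes at $m(x_0)$, we have $s_-\le s_+<s_\infty$. The intervals $(s_-,s_+)$ for different $\kappa$ are disjoint, so $s_-=s_+$ for all but countably many $\kappa$.

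\begin{theorem}[Stalling point]\label{thm:stall}
Under Assumption \ref{as:p}, let $x_0\in\Omega$. Suppose $\theta\to\infty$ and $\theta^2/\log N\to\kappa\in[0,\infty)$. Then
\[
\operatorname{dist}\big(x_\infty,\ \gamma([s_-,s_+])\big)\to0\quad\text{in probability}.
\]
In particular, $x_\infty\to\gamma(s_+)$ if $s_-=s_+$, and $x_\infty\to x_0$ if $\kappa S(x_0)<2$.
\end{theorem}

For the standard Gaussian density, $S(x)=2\pi\|x\|^2e^{\|x\|^2/d}$. For $\kappa>0$, points that start outside the sphere $\{\kappa S=2\}$ stop on it in the limit, and points inside do not move.

\begin{proposition}[Spurious fixed points]\label{prop:fixed}
In the setting of Theorem \ref{thm:stall}, let $W\subset\Omega$ be a closed ball of positive radius. If $\kappa S>2d$ on $W$, then w.h.p.\ $T$ has no fixed point in $W$. If $\kappa S<2d$ on $W$, then w.h.p.\ it has one.
\end{proposition}

\begin{remark}[The factor $d$]
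A region contains about $r^{-d}$ disjoint windows, whereas the path meets about $r^{-1}$ of them. This accounts for the ratio of the two levels. For $d\ge2$, a bound on $V-b$ that is uniform over a fixed neighborhood of the gradient line therefore cannot locate the stalling point.
\end{remark}

\subsection{Proof overview}\label{sec:overview}

In this subsection the sample is Poisson and $\theta$ is as in Theorem \ref{thm:stall}. Since $\theta^2=\alpha_dNr^{d+2}$, we have $\log(1/r)=(1+o(1))\log N/(d+2)$. Thus, uniformly on compact subsets of $\Omega$,
\begin{equation}\label{eq:exponent}
\exp\Big(-\frac{\theta^2S}{2(d+2)}\Big)=r^{\kappa S/2+o(1)} .
\end{equation}

Fix a compact set $U\subset\Omega$ containing $x_0$ and a compact neighborhood $K\subset\Omega$ of $U$. Put $\ell:=3\max_K\rho$. Let $\tau\le\infty$ be the first $t$ at which $x_t$ is outside $U$ or is not admissible. The steps taken before $\tau$ have length at most $\ell r$. We study the path through the tubes
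\[
\cT_a:=\bigcup_{t\le\tau}B(x_t,ar),
\]
which lie in $K$ for fixed $a$ and large $N$. The analysis has three steps.

\paragraph{$\bullet$ Step 1. To bound the region that the path explores.}
Whether the path approaches a location is decided before it sees the samples there. So it meets a rare local configuration at most a constant factor more often than a fixed curve would.

\begin{lemma}[Decoupling]\label{lem:dec}
The event $\{z\in\cT_{L+\ell}\}$ is determined by the samples outside $B(z,Lr)$. If $F_z$, $z\in W$, is a jointly measurable family of events, each determined by the samples in $B(z,Lr)$, then
\[
\E\,\big|\{z\in\cT_1\cap W:F_z\text{ occurs}\}\big|\le(L+\ell+2)^d\ \sup_{z\in W}\PP(F_z)\ \E|\cT_1| .
\]
\end{lemma}

For $z\in K$ and large $N$, the event $G(z;a,L)$ is determined by the samples in $B(z,(L+\ell)r)$, so the lemma applies to its complement. Together with the descent property, this gives the next bound.

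\begin{lemma}\label{lem:vol}
$\E|\cT_1|=O(r^{d-1})$.
\end{lemma}

\paragraph{$\bullet$ Step 2. To keep the path near the gradient line.}
The relative error of $V$ need not be uniformly small along the path. However, the places where it is large can be bypassed by shortcuts of vanishing total length.

\begin{lemma}\label{lem:track}
Suppose $\gamma([0,s_1])\subset U$, and let $\delta>0$. W.h.p.\ the following holds for every $t\le\tau$: either $x_t$ is within $\delta$ of $\gamma([0,s_1])$, or some $x_{t'}$ with $t'\le t$ is within $\delta$ of $\gamma(s_1)$.
\end{lemma}

\paragraph{$\bullet$ Step 3. To decide where the path stops.}

\begin{proposition}\label{prop:dich}
Let $W\subset U$ be compact.

(i) If $\kappa S>2$ on $W$, then $\PP(\tau=\infty,\ x_\infty\in W)\to0$.

(ii) If $\kappa S<2$ on $W$, then $\E|\cT_1\cap W|=o(r^{d-1})$.
\end{proposition}

Part (i) combines Step 1 with \eqref{eq:ld}. For (ii), the descent property shows that the window ahead of a typical iterate is unexplored, so it holds a trap with probability about $r^{\kappa S/2}$. The path can be trapped only once, which limits the number of such windows. A path that travels a fixed distance inside $W$ has $|\cT_1\cap W|\ge cr^{d-1}$, so (ii) forces it to stop.

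\section{Theoretical extensions}

The proofs for this section are in Appendix \ref{app:ext}.

\subsection{Mean shift with a fixed radius}

Let $T_h(x)$ be the average of the samples in $B(x,h)$, with $T_h(x)=x$ if there are none. This is the original mean shift of \cite{FH}, also called flat-kernel or Epanechnikov mean shift.

\begin{theorem}\label{thm:radius}
Let $h\to0$. Theorems \ref{thm:iff} and \ref{thm:stall} and Proposition \ref{prop:fixed} hold for $T_h$, with $\theta^2=\alpha_dNh^{d+2}$ and $S=\|\nabla p\|^2/p$.
\end{theorem}

The two versions differ in the tails. For a Gaussian density, this $S$ tends to zero at infinity, whereas the $S$ of the $k$NN iteration diverges. At the critical order, a fixed radius leaves distant starting points where they are, and the $k$NN window moves them inward.

\subsection{Convergence rate of the path}\label{sec:rate}

We return to the $k$NN iteration. Let $y$ solve $y'=b(y)$ with $y(0)=x_0$, and fix $t_1>0$. Then $\Gamma_p:=y([0,t_1])$ is an arc of the gradient line. We estimate it by $\hat\Gamma:=\{x_j:j\le t_1/r^2\}$, and measure the error in the Hausdorff distance $d_H$.

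\begin{theorem}\label{thm:rate}
(i) Suppose that $p$ is $C^3$, positive and free of critical points on a neighborhood of $\Gamma_p$. If $k=o(N)$ and $kr^5\ge\log N$, then for large $N$, with probability at least $1-N^{-10}$,
\[
\max_{j\le t_1/r^2}\|x_j-y(jr^2)\|\le Cr^2 .
\]
The smallest such $k$ has order $N^{5/(d+5)}(\log N)^{d/(d+5)}$ and gives $d_H(\hat\Gamma,\Gamma_p)\le C(\log N/N)^{2/(d+5)}$.

(ii) Let $d\ge2$, $x_0=0$ and $t_1=1/4$. Let $\mathcal P$ be the class of densities that are within $C^3$ distance $1/10$ of $x\mapsto1+x^{(1)}$ on $[-1/4,1/4]^d$, where $x^{(1)}$ is the first coordinate. Then (i) holds uniformly on $\mathcal P$. There is $c>0$ such that, for large $N$, every estimator $\tilde\Gamma$ satisfies
\[
\sup_{p\in\mathcal P}\PP\big(d_H(\tilde\Gamma,\Gamma_p)\ge cN^{-2/(d+5)}\big)\ge1/4 .
\]
\end{theorem}

Bounding the error of the path by the uniform error of the gradient, as in \cite{AMP}, gives at best the exponent $2/(d+6)$. The bound in \cite{AMP} covers the whole gradient line. The faster rate here concerns arcs that avoid the critical points, and it uses a smaller $k$ than gradient estimation would.

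\section{Discussion}

\paragraph{Very small $k$.}
When $\theta$ is bounded, we prove only that the path stays within $O(r)$ of its start with probability bounded away from zero. This suffices for Theorem \ref{thm:iff}. We expect that $x_\infty\to x_0$ in probability in this regime too, but we have not proved it.

\paragraph{Other extensions.}
The decoupling uses a window of bounded radius, so the Gaussian kernel would need a further argument. For data on a submanifold, one may ask whether the threshold holds with the intrinsic dimension in place of $d$. We also do not know whether the log factor in Theorem \ref{thm:rate}(i) can be removed.

\begin{thebibliography}{99}
\small
\bibitem{AMP} E. Arias-Castro, D. Mason, and B. Pelletier. On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{AQ} E. Arias-Castro and W. Qiao. Clustering by hill-climbing: consistency results. arXiv:2202.09023, 2022.
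\bibitem{ACSW} M. Azizyan, Y.-C. Chen, A. Singh, and L. Wasserman. Risk bounds for mode clustering. arXiv:1505.00482, 2015.
\bibitem{BH} A. D. Barbour and P. Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95, 1984.
\bibitem{Beck} G. Beck, T. Duong, M. Lebbah, and H. Azzag. Nearest neighbor median shift clustering for binary data. arXiv:1902.04181, 2019.
\bibitem{Bousquet} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, 334, 2002.
\bibitem{Chacon} J. E. Chac\'on. A population background for nonparametric density-based clustering. \emph{Statist. Sci.}, 30, 2015.
\bibitem{CCM} F. Chazal, D. Cohen-Steiner, and Q. M\'erigot. Geometric inference for probability measures. \emph{Found. Comput. Math.}, 11, 2011.
\bibitem{CTW} X. Cheng, Y. Tan, and N. Wu. Improved convergence rate of $k$NN graph Laplacians: differentiable self-tuned affinity. arXiv:2410.23212, 2024.
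\bibitem{CW} X. Cheng and H.-T. Wu. Convergence of graph Laplacian with $k$NN self-tuned kernels. \emph{Inf. Inference}, 11, 2022.
\bibitem{Cheng95} Y. Cheng. Mean shift, mode seeking, and clustering. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 17, 1995.
\bibitem{CCK} V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.}, 42, 2014.
\bibitem{CM} D. Comaniciu and P. Meer. Mean shift: a robust approach toward feature space analysis. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 24, 2002.
\bibitem{DK} S. Dasgupta and S. Kpotufe. Optimal rates for $k$-NN density and mode estimation. In \emph{NIPS}, 2014.
\bibitem{Duong} T. Duong, G. Beck, H. Azzag, and M. Lebbah. Nearest neighbour estimators of density derivatives, with application to mean shift clustering. \emph{Pattern Recognit. Lett.}, 80, 2016.
\bibitem{FH} K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. \emph{IEEE Trans. Inform. Theory}, 21, 1975.
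\bibitem{HMZ} P. Hall, M. C. Minnotte, and C. Zhang. Bump hunting with non-Gaussian kernels. \emph{Ann. Statist.}, 32, 2004.
\bibitem{HFS} K. Huang, X. Fu, and N. D. Sidiropoulos. On convergence of Epanechnikov mean shift. In \emph{AAAI}, 2018.
\bibitem{Jiang} H. Jiang. On the consistency of Quick Shift. In \emph{NIPS}, 2017.
\bibitem{KSC} V. Koltchinskii, L. Sakhanenko, and S. Cai. Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing. \emph{Ann. Statist.}, 35, 2007.
\bibitem{QP} W. Qiao and W. Polonik. Theoretical analysis of nonparametric filament estimation. \emph{Ann. Statist.}, 44, 2016.
\end{thebibliography}

\appendix

\section{Proofs in Section \ref{sec:local}}\label{app:local}

Let $\mu$ be the counting measure of the sample and $\nu$ its mean measure. Define
\[
f_{x,s}(y):=\frac{y-x}{r}\,\mathbf 1_{B(x,s)}(y),\qquad Z(x,s):=k^{-1/2}(\mu-\nu)f_{x,s}.
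\]
The following estimates are uniform for $x$ in a compact subset of $\{p>0\}$ and $s=O(r)$. Almost surely no sphere contains more than $d+1$ samples. So $B(x,\hR(x))$ contains $O(1)$ samples besides $\mathcal N_k(x)$, and for admissible $x$,
\begin{equation}\label{eq:decomp}
V(x)=\frac{\nu f_{x,\hR(x)}}{kr}+\frac{Z(x,\hR(x))}{\theta}+O\Big(\frac1{\theta\sqrt k}\Big).
\end{equation}
When $\nu=NP$, Taylor expansion of $p$ and the identity $\alpha_dN/k=r^{-d}$ give, for unit vectors $e$,
\begin{equation}\label{eq:taylor}
\begin{gathered}
\frac{\nu(B(x,s))}k=\Big(\frac sr\Big)^dp(x)+O(r^2),\qquad
\frac{\nu f_{x,s}}{kr}=\Big(\frac sr\Big)^{d+2}\frac{\nabla p(x)}{d+2}+O(r),\\
\frac{\nu(e\cdot f_{x,s})^2}{k}=\Big(\frac sr\Big)^{d+2}\frac{p(x)}{d+2}+O(r).
\end{gathered}
\end{equation}
If $p$ is $C^3$, the error in the second formula is $O(r^2)$, because third moments of a ball vanish.

Suppose $k\to\infty$ and fix $\eta\in(0,1)$. We have $\nu(B(x,(1\pm\eta)r\rho(x)))=k((1\pm\eta)^d+o(1))$. Apply Lemma \ref{lem:conc} to the indicators of these balls for $x\in B(z,Lr)$. Here $v$ and $\nu(A)$ are of order $k$, and we take $q=c_\eta k$ with $c_\eta$ small. For large $N$ this gives
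\begin{equation}\label{eq:radius}
\PP\Big(\sup_{x\in B(z,Lr)}\Big|\frac{\hR(x)}{r\rho(x)}-1\Big|>\eta\Big)\le e^{-c_\eta k}.
\end{equation}
The same bound holds under $\QQ$, since the tilt multiplies $\nu$ by $1+o(1)$.

\begin{proof}[Proof of Proposition \ref{prop:ld}]
Fix a small $\eta>0$. Let $Z^*$ be the supremum of $\|Z(x,s)\|$ over $x\in B(z,Lr)$ and $s\le(1+2\eta)r\rho(z)$. Outside the event in \eqref{eq:radius}, every $x\in B(z,Lr)$ is admissible. By \eqref{eq:decomp} and \eqref{eq:taylor}, for large $N$ it also satisfies
\[
\|V(x)-b(x)\|\le C_1\eta+Z^*/\theta .
\]
Apply Lemma \ref{lem:conc} to the functions $e\cdot f_{x,s}$, with
\[
v=(1+C_2\eta)k\sigma^2(z),\qquad \nu(A)=O(k),\qquad q=\frac{(a-2C_1\eta)^2\theta^2}{2(1+C_2\eta)\sigma^2(z)} .
\]
The constants $C_1,C_2$ do not depend on $\eta$. With probability at least $1-e^{-q}$,
\[
\frac{Z^*}\theta\le a-2C_1\eta+O\Big(\frac1\theta+\frac{q}{\theta\sqrt k}\Big)=a-2C_1\eta+O(\theta^{-1}+r).
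\]
The probability in the proposition is therefore at most $e^{-q}+e^{-c_\eta k}$ for large $N$. Since $k=\theta^2/r^2\gg\theta^2\to\infty$ and $\eta$ is arbitrary, the first claim follows. For \eqref{eq:ld}, use it with $a\min_{B(z,Lr)}\|b\|=(1-o(1))a\|b(z)\|$ in place of $a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tilt}]
We use \eqref{eq:decomp} with $d\nu=N(1+\psi)p\,dy$. By Lemma \ref{lem:conc} with $q=\log(2/\eta)$, its last two terms are at most $C_\eta/\theta$ for all admissible $x$ in question, with probability at least $1-\eta/2$. Only the bound $\nu\le2NP$ enters here, so $C_\eta$ does not depend on $\lambda_N$.

By \eqref{eq:radius}, for any fixed $\eta'>0$, w.h.p.\ all these $x$ are admissible and $\hat s:=\hR(x)/(r\rho(z))$ is within $\eta'$ of $1$. The contribution of $Np$ to the first term of \eqref{eq:decomp} is then $b(z)+O(\eta'+r)$. After the substitution $y=z+r\rho(z)w$, the contribution of $N\psi p$ is
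\[
\frac{\lambda\rho(z)^{d+1}}{r\alpha_d}\int_{B(\xi,\hat s)}(w-\xi)\chi(w)\,p(z+r\rho(z)w)\,dw
=\frac\lambda r\Big(p(z)\rho(z)^{d+1}M_\chi(\xi)+O(\eta'+r)\Big).
\]
Take $\eta'$ to be a small multiple of $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trap}]
In this proof $p,\nabla p,\rho,u,b,S$ are evaluated at $z$. Let $\QQ_z$ be the tilt given by
\[
\chi(w)=-(u\cdot w)\mathbf 1_{B(0,1)}(w),\qquad\lambda=\beta r\rho\|\nabla p\|/p .
\]
The approximation to $V$ in Lemma \ref{lem:tilt} is then $\|b\|\,(u+\beta(d+2)M_\chi(\xi))=\|b\|\nabla\Psi(\xi)$, where
\[
\Psi(\xi):=u\cdot\xi-\frac{\beta(d+2)}{2\alpha_d}\int_{B(0,1)}(1-\|w-\xi\|^2)_+\,(u\cdot w)\,dw .
\]
The gradient of $\Psi$ is bounded and Lipschitz.

\emph{The limiting flow.}
By rotational symmetry, $\Psi(se)=(u\cdot e)\varphi(s)$ for $s\ge0$ and unit $e$, where $\varphi(s):=\Psi(su)$. We have $\varphi(0)=0$ and $\varphi'=1-\beta g$, where $g(s)=0$ for $s\ge2$ and otherwise
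\[
g(s)=\frac{d+2}{\alpha_d}\int_{B(0,1)\cap B(su,1)}(u\cdot w)(u\cdot w-s)\,dw
=\frac{2(d+2)\alpha_{d-1}}{\alpha_d}\int_{s/2}^1y(y-s)(1-y^2)^{\frac{d-1}2}dy .
\]
Here $\alpha_0=1$, and the second equality uses the reflection that exchanges the two balls. Thus $g$ is continuous, $g(0)=1$, $g(s)<1$ for $s>0$, and $g'<0$ near $0$. So for $\beta>1$ close enough to $1$, there is $s_0\in(0,2)$ with $\varphi'<0$ on $[0,s_0)$ and $\varphi'>0$ on $(s_0,\infty)$. In particular $\varphi(s_0)<0$.

Near $\xi^*:=-s_0u$ we have $\Psi(se)=|u\cdot e|\,|\varphi(s)|$. Hence $\xi^*$ is a strict local maximum and an isolated critical point. The half-line $\{-su:s>0\}$ is invariant under $\xi'=\nabla\Psi(\xi)$, which reads $s'=-\varphi'(s)$ on it. The solution started at $-4u$ therefore converges to $\xi^*$. Apply Lemma \ref{lem:capture} on the open ball of radius $5$ with $\delta=1$, and let $\epsilon_0\le0.1$ be a tolerance that it provides. By rotation, $\epsilon_0$ depends only on $\beta$ and $d$.

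\emph{The event $H_z$.}
Let $H_z$ be the event that the inequality in (ii) holds, and that every $x=z+r\rho\xi$ with $\|\xi\|\le5$ is admissible and satisfies
\[
\big\|V(x)/\|b\|-\nabla\Psi(\xi)\big\|\le\epsilon_0 .
\]
This event is determined by the samples in $B(z,8r\rho)$. In the coordinate $\xi$, the map $T$ is $\xi\mapsto\xi+(r\|b\|/\rho)\,V(x)/\|b\|$. Its step size tends to zero, so Lemma \ref{lem:capture} gives (iii).

Since $\lambda/r=O(1)$ and $\theta\to\infty$, Lemma \ref{lem:tilt} shows that the conditions on the points $x$ hold with $\QQ_z$-probability $1-o(1)$, uniformly in $z$. Finally,
\[
\log\frac{d\QQ_z}{d\PP}=\mu\log(1+\psi)-NP\psi,\qquad NP\psi^2=(1+o(1))\frac{kp\rho^d\lambda^2}{d+2}=(1+o(1))\frac{\beta^2\theta^2S}{d+2}.
\]
Under $\QQ_z$, the log-likelihood ratio has mean $NP[(1+\psi)\log(1+\psi)-\psi]=(\frac12+o(1))NP\psi^2$ and variance $O(\theta^2)$. By Chebyshev's inequality, the inequality in (ii) also holds with probability $1-o(1)$, uniformly in $z$. This proves (i).
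\end{proof}

\section{Proofs in Section \ref{sec:main}}\label{app:main}

\subsection{Step 1: the explored region}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
Run the iteration until it enters $B(z,(L+\ell)r)$ or reaches time $\tau$. As long as $\|x_t-z\|>(L+\ell)r$, deciding whether $t=\tau$ and, if not, computing $x_{t+1}$ requires only the samples in $B(x_t,\ell r)$. This ball is disjoint from $B(z,Lr)$, which proves the first claim.

Enlarging $\ell$ if necessary, we assume $\ell\ge1$ here and below. Independence gives
\[
\PP(z\in\cT_1,\ F_z)\le\PP(z\in\cT_{L+\ell})\,\PP(F_z).
\]
Choose a maximal set of iterates $x_t$, $t\le\tau$, at mutual distances greater than $2r$. Their balls of radius $r$ are disjoint, and their balls of radius $(a+2)r$ cover $\cT_a$. Hence
\begin{equation}\label{eq:double}
|\cT_a|\le(a+2)^d|\cT_1| .
\end{equation}
Integration over $z\in W$ completes the proof.
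\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vol}]
If $\tau>0$, then $x_0$ is admissible and $D(x_0)\le\ell^2r^2$. So \eqref{eq:descent} gives
\begin{equation}\label{eq:energy}
\sum_{t<\tau}\|x_{t+1}-x_t\|^2\le Cr^2 .
\end{equation}
Let $I$ be the set of $t<\tau$ for which $x_t$ is $\frac12$-regular. These steps have length at least $cr^2$, so $\sum_{t\in I}\|x_{t+1}-x_t\|\le C$.

Let $\mathcal G$ be the set of $z\in\cT_1$ for which $G(z;\frac12,3)$ occurs, with $B(x_\tau,3r)$ removed if $\tau<\infty$. For $z\in\mathcal G$, the path visits $B(z,r)$ by time $\tau$. It then leaves $B(z,3r)$, which contains no fixed point. It does so by time $\tau$, because $x_\tau$ is not in this ball. Thus
\[
2r\le\sum_{t\in I}\|x_{t+1}-x_t\|\,\mathbf 1\{\|x_t-z\|\le3r\}.
\]
Integrating over $z\in\mathcal G$ gives $|\mathcal G|\le Cr^{d-1}$. Lemma \ref{lem:dec} and \eqref{eq:ld} bound the part of $\cT_1$ where $G(z;\frac12,3)$ fails, and we obtain
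\[
\E|\cT_1|\le Cr^{d-1}+o(1)\,\E|\cT_1| .
\]
The expectation is finite because $\cT_1\subset K$, so the lemma follows.
\end{proof}

Lemmas \ref{lem:dec} and \ref{lem:vol} and \eqref{eq:ld} imply that, for all fixed $a,L>0$,
\begin{equation}\label{eq:bad}
\E\,\big|\{z\in\cT_1:G(z;a,L)\text{ fails}\}\big|=o(r^{d-1}).
\end{equation}

\subsection{Step 2: following the gradient line}

\begin{proof}[Proof of Lemma \ref{lem:track}]
Fix $a\in(0,\frac12]$, and call an index $j<\tau$ bad if $x_j$ is not $a$-regular. For bad $j$, the event $G(z;a,1)$ fails for all $z\in B(x_j,r)$. Take a maximal set of bad iterates at mutual distances greater than $2r$, and let $J$ be its size. The $J$ balls of radius $2r$ around these points cover all bad iterates, and \eqref{eq:bad} gives $\E[rJ]\to0$.

Given $t\le\tau$, we build a polygon from $x_0$ to $x_t$. Suppose it has reached $x_j$ with $j<t$. If $j$ is not bad, continue to $x_{j+1}$. If $j$ is bad, choose a covering ball that contains $x_j$. Let $j'<t$ be the last index with $x_{j'}$ in that ball, and go straight to $x_{j'+1}$. Such a shortcut has length at most $(4+\ell)r$, and each ball is used at most once. The other segments have length $O(r^2)$, and on them the unit tangent differs from $u$ by at most $2a+O(r^2)$.

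Let $\tilde\gamma$ be the polygon parametrized by arclength. It lies in $K$, where $u$ is Lipschitz. Gronwall's inequality gives
\[
\|\tilde\gamma(s)-\gamma(s)\|\le C(a+r^2+rJ)\qquad\text{for }s\le\min\{s_1,\operatorname{length}(\tilde\gamma)\},
\]
with $C$ independent of $a$ and $t$. For small $a$, the right side is below $\delta/2$ w.h.p. If the length is at most $s_1$, the first alternative of the lemma holds. Otherwise a vertex of the polygon lies within $O(r)$ of $\tilde\gamma(s_1)$, and the second holds.
\end{proof}

\subsection{Step 3: passing and stopping}

\begin{proof}[Proof of Proposition \ref{prop:dich}]
Let $W'\subset K$ be a compact neighborhood of $W$ on which the assumed strict inequality still holds.

\emph{Proof of (i).}
Choose $a<1$ with $a^2\kappa S>2$ on $W'$. By \eqref{eq:ld} and \eqref{eq:exponent}, $\sup_{z\in W'}\PP(G(z;a,1)^c)=o(r)$. By Lemmas \ref{lem:dec} and \ref{lem:vol}, the set $\{z\in\cT_1\cap W':G(z;a,1)\text{ fails}\}$ has expected volume $o(r^d)$. A fixed point in $\Omega$ is not $a$-regular. So if $\tau=\infty$ and $x_\infty\in W$, this set contains $B(x_\infty,r)$. Markov's inequality gives (i).

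\emph{Proof of (ii).}
Choose $\beta\in(1,\beta_0)$ with $\beta^3\kappa S<2$ on $W'$, and take $\QQ_z,H_z,E_z$ from Proposition \ref{prop:trap}. For $z\in W'$ define
\[
A_z:=\big\{\text{for some }t\le\tau,\ x_t\in E_z\text{ and }\|x_{t'}-z\|>3.5\,r\rho(z)\text{ for all }t'\le t\big\}.
\]
We first show that
\begin{equation}\label{eq:gates}
\int_{W'}\PP(A_z)\,dz=o(r^{d-1}).
\end{equation}
For large $N$, if $x\in U$ and $\|x-z\|>3.5r\rho(z)$, then $B(x,2r\rho(x))$ and $B(z,r\rho(z))$ are disjoint. As in Lemma \ref{lem:dec}, $A_z$ is determined by the samples outside $B(z,r\rho(z))$. Hence $\PP(A_z)=\QQ_z(A_z)$.

Next, $A_z$ is contained in $\{z\in\cT_{5\ell}\}$. The latter event is determined by the samples outside $B(z,4\ell r)$, and $H_z$ by those inside. Therefore
\[
\QQ_z(A_z\cap H_z^c)\le\QQ_z(H_z^c)\,\PP(z\in\cT_{5\ell}).
\]
On $A_z\cap H_z$ the path is trapped, so $\|x_\infty-z\|\le2\ell r$. On $H_z$ we also have $d\QQ_z/d\PP=o(1/r)$, by \eqref{eq:exponent} and the choice of $\beta$. Thus, uniformly for $z\in W'$,
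\[
\PP(A_z)\le o(1/r)\,\PP(\|x_\infty-z\|\le2\ell r)+o(1)\,\PP(z\in\cT_{5\ell}).
\]
The first probability on the right integrates to at most $\alpha_d(2\ell r)^d$. The second integrates to $O(r^{d-1})$, by \eqref{eq:double} and Lemma \ref{lem:vol}. This proves \eqref{eq:gates}.

We now show that the regular part of the tube produces many events $A_z$. Put $L=1+4\ell$, and let $\mathcal G$ be the set of $y\in\cT_1\cap W$ for which $G(y;\frac1{40},L)$ occurs. Given $y\in\mathcal G$, choose $t\le\tau$ with $\|x_t-y\|\le r$, and take any
\[
z\in B\big(x_t+4r\rho(x_t)u(x_t),\ \epsilon_0r\rho(x_t)/2\big).
\]
For large $N$ we have $z\in W'\cap B(y,Lr)$ and $x_t\in E_z$, since $\rho$ and $u$ are Lipschitz on $K$.

Suppose some $t'\le t$ had $\|x_{t'}-z\|\le3.5r\rho(z)$. Then $w:=x_{t'}-x_t$ would satisfy $u(z)\cdot w\ge0.4r\rho(z)$ and $\|w\|\le7.6r\rho(z)$. Both iterates would lie in $B(y,Lr)$, where $\|V-b(z)\|\le\|b(z)\|/30$ for large $N$. Since $\nabla D=-2r^2V$ almost everywhere,
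\[
D(x_{t'})-D(x_t)\le-2r^2\|b(z)\|\big(u(z)\cdot w-\|w\|/30\big)<0 .
\]
This contradicts \eqref{eq:descent}, so $A_z$ occurs.

Thus $|\{z\in W'\cap B(y,Lr):A_z\}|\ge cr^d$ for every $y\in\mathcal G$. Integration over $y$ gives $|\mathcal G|\le C|\{z\in W':A_z\}|$, and \eqref{eq:gates} yields $\E|\mathcal G|=o(r^{d-1})$. The rest of $\cT_1\cap W$ is bounded by \eqref{eq:bad}.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:stall}]
We work first with the Poisson sample. Fix $\delta>0$ and choose $s_1\in[s_+,s_++\delta]$ with $\kappa S(\gamma(s_1))<2$. Choose $\delta_1\le\delta$ such that $W_1:=B(\gamma(s_1),\delta_1)$ lies in $\Omega\cap\{\kappa S<2\}$. Let $U\subset\Omega$ be a compact neighborhood of $\gamma([0,s_1])\cup W_1$.

For $\delta_2\le\delta_1/2$, let $W_0$ be the closed $\delta_2$-neighborhood of $\gamma([0,s_--\delta])$, taken to be empty if $s_-<\delta$. Choose $\delta_2$ so small that $\kappa S>2$ on $W_0$ and that the closed $\delta_2$-neighborhood of $\gamma([0,s_1])$ lies in $U$.

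Since $\theta\to\infty$, we have $k\gg N^{2/(d+2)}$. By \eqref{eq:radius} and a union bound, w.h.p.\ every point of $U$ is admissible, and then $\tau$ is the exit time from $U$. We discard the exceptional events of this statement, of Lemma \ref{lem:track} with $\delta_2$, and of Proposition \ref{prop:dich}(i) for $W_0$. There are two cases.

Suppose some $x_t$ with $t\le\tau$ is within $\delta_2$ of $\gamma(s_1)$. If the path later left $W_1$, it would cross a shell of width $\delta_1/2$ by time $\tau$, in steps of length at most $\ell r$. This would give $|\cT_1\cap W_1|\ge cr^{d-1}$, which has probability $o(1)$ by Proposition \ref{prop:dich}(ii). Outside that event, $\tau=\infty$ and $x_\infty\in W_1$.

Otherwise, Lemma \ref{lem:track} keeps every $x_t$ with $t\le\tau$ within $\delta_2$ of $\gamma([0,s_1])$. Then $\tau=\infty$, and $x_\infty\notin W_0$.

So w.h.p.\ $\tau=\infty$ and $x_\infty$ is within $2\delta$ of $\gamma([s_-,s_+])$. This event is determined by the samples in $K$, and Lemma \ref{lem:transfer} transfers it to the i.i.d.\ model.
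\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
(i) Let $O=\{p>p(x_0)/2\}$, and cover its compact closure by $O(r^{-d})=O(N)$ balls of radius $r$. Fix $\epsilon>0$. By Proposition \ref{prop:ld} and Lemma \ref{lem:transfer}, w.h.p.\ every point of $O$ is admissible and $\sup_O\|V-b\|\le\epsilon$. The field $b$ is the gradient of $-\frac{d}{2(d+2)}p^{-2/d}$, an increasing function of $p$, and its flow from $x_0$ converges to $m(x_0)$. Now apply Lemma \ref{lem:capture} with step size $r^2$.

(ii) Pass to a subsequence along which $\theta^2/\log N$ has a finite limit and one of the following cases holds.

\emph{Case 1: $\theta\to\infty$.} The claim follows from Theorem \ref{thm:stall}, because $m(x_0)\notin\gamma([s_-,s_+])$.

\emph{Case 2: $\theta$ is bounded and $k\to\infty$.} Apply Lemma \ref{lem:tilt} with $z=x_0$, $\chi(w)=-\|w\|^2\mathbf 1_{B(0,2)}(w)$ and $\lambda=A/\sqrt k$, where $A$ is a constant. For $\|\xi\|\le1$ we have $M_\chi(\xi)=-2\xi/(d+2)$. Put $c_0=2p(x_0)\rho(x_0)^{d+1}/(d+2)$ and $\eta=\min\{c_0/8,1/2\}$. Since $\lambda/r=A/\theta$, with $\QQ$-probability at least $1/2$ all points with $\|\xi\|\le1$ are admissible and satisfy
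\[
\|\theta V(x)+c_0A\xi\|\le\theta\|b(x_0)\|+\eta(\theta+A)+C_\eta\le c_0A/4,
\]
provided $A$ is large. On this event, $T$ maps $\xi$ to a point of norm at most $(1-h)\|\xi\|+h/4$, where $h=c_0A/(\rho(x_0)\sqrt k)\to0$. So the path never leaves $B(x_0,r\rho(x_0))$. We have $\E(d\QQ/d\PP)^2=\exp(NP\psi^2)\le e^{CA^2}$. By the Cauchy--Schwarz inequality, the event has $\PP$-probability at least $e^{-CA^2}/4$.

\emph{Case 3: $k$ is constant.} With probability bounded away from zero, the Poisson sample has at least $k$ points in $B(x_0,r)$ and none in $B(x_0,3r)\setminus B(x_0,r)$. Then $T$ maps $B(x_0,r)$ into itself.

In Cases 2 and 3, the event is determined by the samples in a ball of $P$-measure $o(1)$. By Lemma \ref{lem:transfer}, its probability is bounded away from zero in the i.i.d.\ model too. On it, $x_\infty$ is within $O(r)$ of $x_0\ne m(x_0)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
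If $\kappa S>2d$ on $W$, choose $a<1$ with $a^2\kappa S>2d$ there. By \eqref{eq:ld}, \eqref{eq:exponent} and a union bound over $O(r^{-d})$ balls, w.h.p.\ every point of $W$ is $a$-regular, and so is not fixed.

If $\kappa S<2d$ on $W$, choose $\beta\in(1,\beta_0)$ with $\beta^3\kappa S<2d$ there. Proposition \ref{prop:trap} and \eqref{eq:exponent} give $\inf_{z\in W}\PP(H_z)\gg r^d$. There are at least $cr^{-d}$ disjoint balls $B(z,8r\rho(z))$ inside $W$, and their events $H_z$ are independent. W.h.p.\ one of them occurs, and a trapped orbit ends at a fixed point in $W$. In both cases, Lemma \ref{lem:transfer} applies.
\end{proof}

\section{Proofs in Section 4}\label{app:ext}

\begin{proof}[Proof of Theorem \ref{thm:radius}]
Set $r=h$, $k=\alpha_dNh^d$ (now a real number), $\rho\equiv1$ and $\hR\equiv r$. Define $b,\sigma^2,S$ by \eqref{eq:bS}, and put
\[
V(x):=\frac{\mu f_{x,r}}{kr},\qquad n(x):=\frac{\mu(B(x,r))}k,\qquad D(x):=-\frac1k\sum_i(r^2-\|x-X_i\|^2)_+ .
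\]
Call $x$ admissible if $p(x)/2\le n(x)\le2p(x)$. The proofs above were written for a general $\rho$. They use the $k$NN rule only in the following places.

\emph{Local estimates.} Admissibility, $V(x)$ and $T_h(x)$ are determined by the samples in $B(x,r)$. Formulas \eqref{eq:decomp} and \eqref{eq:taylor} hold as written. The application of Lemma \ref{lem:conc} that gave \eqref{eq:radius} now shows that all of $B(z,Lr)$ is admissible with probability at least $1-e^{-ck}$.

\emph{Step size.} At admissible points, $T_h(x)-x=r^2V(x)/n(x)$. The extra factor is bounded above and below on compact subsets of $\{p>0\}$. It changes neither the direction of a step nor the order of its length. Lemma \ref{lem:capture} and the invariance argument in Case 2 allow such a factor. In Theorem \ref{thm:iff}(i), $b$ is now the gradient of $p/(d+2)$.

\emph{Descent.} The function $y\mapsto k^{-1}\sum_{X\in B(x,r)}(\|y-X\|^2-r^2)$ is at least $D(y)$, with equality at $y=x$. This gives $D(T_h(x))\le D(x)-n(x)\|T_h(x)-x\|^2$, and hence finite termination. We still have $\nabla D=-2r^2V$ almost everywhere. Since $-Cr^2\le D\le0$ at admissible points and no step is longer than $r$, \eqref{eq:energy} holds.

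\emph{Case 3.} This becomes the case of bounded $k$. With probability bounded away from zero, $B(x_0,r)$ contains no sample, and then $x_\infty=x_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(i) We work in the i.i.d.\ model. Let $K$ be a compact neighborhood of $\Gamma_p$ inside the neighborhood in the hypothesis. Put $\ell=3\max_K\rho$ and $y_j=y(jr^2)$. Recall that $\log N/k\le r^5$. Each of the next three estimates holds with probability at least $1-N^{-11}$.

\emph{Radius.} Lemma \ref{lem:conc}, with $\nu(A)\le N$ and $q=11\log N$, gives
\[
|(\mu-\nu)(B(x,s))|\le C\sqrt{k\log N}\le Ckr^{5/2}\qquad(x\in K,\ s\le\ell r).
\]
By \eqref{eq:taylor}, $|\hR-r\rho|\le Cr^3$ on $K$. Hence \eqref{eq:decomp} becomes
\[
V(x)=b(x)+Z(x,\hR(x))/\theta+O(r^2),\qquad x\in K .
\]

\emph{Replacement.} Fix a constant $M\ge1$. Let $x,x'\in K$ and $s,s'\le\ell r$ satisfy $\|x-x'\|+|s-s'|\le2Mr^2$. The symmetric difference of the two balls has volume $O(Mr^{d+1})$, and on their intersection $\|f_{x,s}-f_{x',s'}\|\le2Mr$. So $\nu\|f_{x,s}-f_{x',s'}\|^2\le CMkr$ for large $N$. Lemma \ref{lem:conc} gives, for all such pairs at once,
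\[
\frac{\|Z(x,s)-Z(x',s')\|}{\theta}\le C\Big(\sqrt{\frac{M\log N}{kr}}+\frac{\log N}{kr}\Big)\le C\sqrt M\,r^2,
\]
with $C$ independent of $M$. If $\|x_j-y_j\|\le Mr^2$, then for large $N$ this applies to $(x_j,\hR(x_j))$ and $(y_j,r\rho(y_j))$.

\emph{Averaging along the curve.} For $J\le t_1/r^2$,
\[
\frac{r^2}{\theta}\sum_{j<J}Z(y_j,r\rho(y_j))=\frac{(\mu-\nu)g_J}{k},\qquad g_J:=r\sum_{j<J}f_{y_j,r\rho(y_j)} .
\]
The function $g_J$ is deterministic. Since $p(y_{j+1})-p(y_j)\ge cr^2$, a ball of radius $\ell r$ contains at most $C/r$ of the $y_j$. Hence $\|g_J\|\le C$. The support of $g_J$ has volume $O(r^{d-1})$, so $\nu\|g_J\|^2\le Ck/r$. Bernstein's inequality and a union bound over $J$ give
\[
\frac{\|(\mu-\nu)g_J\|}k\le C\Big(\sqrt{\frac{\log N}{kr}}+\frac{\log N}k\Big)\le Cr^2 .
\]

Now let $e_j=\|x_j-y_j\|$, and note that $y_{j+1}=y_j+r^2b(y_j)+O(r^4)$. Suppose $e_j\le Mr^2$ for all $j<J$. Summing the two recursions and using the three estimates gives
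\[
e_i\le Cr^2\sum_{j<i}e_j+C\sqrt M\,r^2\qquad(i\le J).
\]
By the discrete Gronwall inequality, $e_J\le C'\sqrt M\,r^2$, with $C'$ independent of $M$. The choice $M=\max\{1,C'^2\}$ closes the induction. Consecutive $y_j$ are $O(r^2)$ apart, so the Hausdorff bound follows.

(ii) The constants in (i) depend only on $d$, $t_1$, the width of $K$, and bounds near $K$ for $1/p$, $1/\|\nabla p\|$ and the $C^3$ norm of $p$. For $p\in\mathcal P$, the arc has length between a positive constant and $1/8$. So these constants are uniform on $\mathcal P$.

For the lower bound, let $p_0\in\mathcal P$ equal $1+x^{(1)}$ on the cube, and write $x=(x^{(1)},x')$. Let $\omega$ be smooth, equal to $1$ on $[-1/8,1/8]$ and supported in $(-1/4,1/4)$. Let $\zeta$ be a smooth, odd, compactly supported function on $\R^{d-1}$ that equals the first coordinate on the unit ball. With $h=N^{-1/(d+5)}$, set
\[
p_1(x)=p_0(x)+c_1h^3\,\omega(x^{(1)})\,\zeta(x'/h).
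\]
For small $c_1$ and large $N$, $p_1\in\mathcal P$. The arc $\Gamma_{p_0}$ lies on the first axis, and $\Gamma_{p_1}$ is a segment in the direction $(1,c_1h^2,0,\dots,0)$. Hence $d_H(\Gamma_{p_0},\Gamma_{p_1})\ge2ch^2$ for some $c>0$.

On the other hand, $N\int(p_1-p_0)^2/p_0\le Cc_1^2Nh^{d+5}=Cc_1^2$. For small $c_1$, Pinsker's inequality puts the two laws of the sample within total variation distance $1/2$. An estimator cannot be at distance less than $ch^2$ from both arcs, so one of its two error probabilities is at least $1/4$.
\end{proof}

\section{Technical lemmas}

The three lemmas below are standard. We record the forms that we use.

\begin{lemma}[From Poisson to i.i.d.\ samples]\label{lem:transfer}
Let $K\subset\{p>0\}$ be compact, and let $F$ be an event determined by the set of samples in $K$. Then $P(K)<1$, and
\[
\PP_{\rm iid}(F)\le\frac{C\,\PP_{\rm Poi}(F)}{\sqrt{1-P(K)}},\qquad|\PP_{\rm iid}(F)-\PP_{\rm Poi}(F)|\le P(K).
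\]
\end{lemma}

\begin{proof}
The set $\{p>0\}\setminus K$ is open and nonempty, so $P(K)<1$. The i.i.d.\ sample is the Poisson sample conditioned to have $N$ points, an event of probability at least $cN^{-1/2}$. The number of Poisson points outside $K$ is independent of those inside, and it takes each value with probability at most $C(N(1-P(K)))^{-1/2}$. This gives the first inequality.

Given their number, the points in $K$ have the same law in both models. The second inequality then follows from $d_{\rm TV}(\mathrm{Bin}(N,\pi),\mathrm{Poi}(N\pi))\le\pi$ \cite{BH}.
\end{proof}

\begin{lemma}[Uniform Bernstein inequality]\label{lem:conc}
Let $\mu$ be the counting measure of an i.i.d.\ sample or of a finite Poisson process, with mean $\nu$. Let $\mathcal F$ be a class of indicators of balls, of functions $e\cdot f_{x,s}$, or of differences of two such functions. Suppose $|f|\le C_0\mathbf 1_A$ and $\nu f^2\le v$ for all $f\in\mathcal F$, and put $\Lambda=\log(2+\nu(A)/v)$. For every $q>0$, with probability at least $1-e^{-q}$,
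\[
\sup_{f\in\mathcal F}|(\mu-\nu)f|\le\sqrt{2vq}+C\big(\sqrt{v\Lambda}+\Lambda+q\big),
\]
where $C$ depends only on $d$ and $C_0$.
\end{lemma}

\begin{proof}
Consider first an i.i.d.\ sample, and let $Y$ be the supremum. The classes are of VC type, with characteristics that depend only on $d$. The maximal inequality for such classes with an envelope \cite[Corollary 5.1]{CCK} gives $\E Y\le C(\sqrt{v\Lambda}+\Lambda)$. By Bousquet's inequality \cite{Bousquet}, with probability at least $1-e^{-q}$,
\[
Y\le\E Y+\sqrt{2q(v+4C_0\E Y)}+2C_0q/3\le\sqrt{2vq}+C(\E Y+q).
\]
For the Poisson case, take $n$ i.i.d.\ points, each distributed according to $\nu/n$ on $\R^d$ and otherwise sent to an extra state where all $f$ vanish. The bound does not depend on $n$. As $n\to\infty$, the configuration in $\R^d$ converges to the Poisson process in total variation.
\end{proof}

\begin{lemma}[Capture by a local maximum]\label{lem:capture}
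Let $\Psi$ have a bounded Lipschitz gradient on an open set $O$. Suppose the solution of $\xi'=\nabla\Psi(\xi)$ from $\xi_0$ stays in $O$ and converges to $\xi^*\in O$, a strict local maximum and an isolated critical point. For every $\delta>0$ there is $\epsilon>0$ with the following property. If $\sup_O\|v-\nabla\Psi\|\le\epsilon$ and $0<\inf_Oh\le\sup_Oh\le\epsilon$, then every orbit of $\xi\mapsto\xi+h(\xi)v(\xi)$ that starts in $B(\xi_0,\epsilon)$ stays in $O$, and eventually stays in $B(\xi^*,\delta)$.
\end{lemma}

\begin{proof}
Shrink $\delta$ so that $B:=B(\xi^*,\delta)\subset O$, and $\xi^*$ is the only critical point and the only maximizer of $\Psi$ in $B$. Choose levels
\[
\max_{\delta/2\le\|\xi-\xi^*\|\le\delta}\Psi(\xi)<l_1<l_2<\Psi(\xi^*),
\]
and let $F=B\cap\{\Psi\ge l_1\}$. For small $\epsilon$, a step from $F$ lands in $B$. On $F\cap\{\Psi\le l_2\}$ the gradient is bounded away from zero, so the step increases $\Psi$. From $F\cap\{\Psi>l_2\}$, it lowers $\Psi$ by less than $l_2-l_1$. Thus $F$ is invariant.

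The flow from $\xi_0$ reaches the interior of $F$ at a finite time. Measure time along the orbit by the sum of its step sizes. By the discrete Gronwall inequality, the orbit stays within $O(\epsilon)$ of the flow up to that time. For small $\epsilon$, it therefore remains in $O$ and enters $F$.
\end{proof}

\end{document}
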